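# An Analytic Mexican Hat for Conjugate Gradient Methods of Polak–Ribière Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

Absil, Mahony and Andrews [AMA05] proved that the bounded iterates of a line-search method for an *analytic* cost function converge to a single point if the method satisfies an angle condition and the Armijo condition. Nonlinear conjugate gradient methods owe their global convergence theory to arguments that avoid the angle condition. In this paper, we show that single limit-point convergence can fail for them. We construct a coercive real analytic function on $\mathbb R^{42}$ whose minimizers form a circle, and initial points from which the Polak–Ribière method with exact line search accumulates at every point of that circle. The gradients and the steps tend to zero, the strong Wolfe conditions hold, and the conjugate gradient parameter is never negative. With the same line search, the PR+, Hestenes–Stiefel, Hager–Zhang and Dai–Kou formulas therefore generate the same sequence. We also prove two positive results for analytic costs. Under the Armijo and sufficient descent conditions, bounded iterates converge if the method is restarted periodically and its parameter is bounded in absolute value by a multiple of the Fletcher–Reeves parameter. For a coercive cost whose set of minimizers is nondegenerate in the sense of Morse–Bott, the Polak–Ribière iterates with exact monotone steps converge once they come close to that set.

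**Key words.** nonlinear conjugate gradients, Polak–Ribière method, real analytic functions, Łojasiewicz gradient inequality, single limit-point convergence, geometric phase, Mexican Hat

## 1 Introduction

The global convergence theory of line-search methods has two main branches. In the first, the angle between the search direction and the negative gradient is kept away from $90^\circ$. The second deals with nonlinear conjugate gradient methods, for which no such bound is imposed. It includes the theorems of Al-Baali [AlB85] on the Fletcher–Reeves method, of Gilbert and Nocedal [GN92] on the nonnegative Polak–Ribière method PR+, and of Hager and Zhang [HZ05] and Dai and Kou [DK13] on the formulas that bear their names; see [HZ06] for a survey. These are weak convergence results ($\liminf\|\nabla\phi(x_k)\|=0$). They do not say whether the iterates $x_k$ converge.

For a cost function $\phi$ that is merely smooth, convergence of the iterates cannot be expected. Curry [Cur44] described a surface with a valley that winds infinitely often around a circle of minimizers, so that steepest descent accumulates on the whole circle. Such functions are known as Mexican Hats. Bolte and Pauwels [BP22] have given nonconvergent examples for several methods even with convex $C^k$ costs. Analyticity rules this behaviour out for gradient flows [Loj84]. Absil, Mahony and Andrews [AMA05] showed that it also rules it out for the first branch above: under the angle and Armijo conditions, bounded iterates converge. Their argument has since been extended to many other algorithms; see, e.g., [ABS13, BST14].

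The known counterexamples in the second branch concern a different failure. Powell [Pow84] showed that the unmodified Polak–Ribière method can cycle while the gradient stays away from zero. Related examples for quasi-Newton methods are due to Dai [Dai02, Dai13] and Mascarenhas [Mas04, Mas14], and the cost in [Dai13] is a polynomial; see also [Dia26]. In these examples weak convergence itself fails, which cannot happen under the hypotheses of [GN92, HZ05, DK13].

In this paper, we ask whether analyticity upgrades weak convergence to single limit-point convergence for conjugate gradient methods. The main contribution is a negative answer for the Polak–Ribière family (Theorem 3.1). All the features of Curry's picture occur for a function that is analytic on the whole space: the sublevel sets are compact, the minimizers form a circle, the steps and gradients tend to zero, and every point of the circle is a limit point. Each new iterate is both the first stationary point on the search ray and the unique global minimizer on the search line, and every third step is a steepest-descent step. To our knowledge, no analytic example with nonconvergent bounded iterates was previously known for any of the methods in [GN92, HZ05, DK13].

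We follow Powell, Dai and Mascarenhas in prescribing the iterates and gradients first, with the help of a symmetry, and finding the cost afterwards. Three further ingredients are needed.

1. Two very short steps can lead the method into a long step along which the cost is almost constant. The iterates can then run around a hexagon that shrinks so slowly that the enclosed areas have an infinite sum.
2. Each circuit of the hexagon moves the iterates along the circle by an amount proportional to the area. This is the geometric phase of Pancharatnam [Pan56].
3. The prescribed data accumulate on the circle, so they cannot be joined by cut-off functions. We arrange them along analytic curves and interpolate by explicit formulas.

We complement the example with two convergence theorems. The first covers restarted methods whose parameter is bounded by a multiple of the Fletcher–Reeves parameter. The second covers the Polak–Ribière method near a nondegenerate set of minimizers. The example uses special initial points and is not claimed to be a polynomial. It does not apply to the Fletcher–Reeves method without restarts, for which we leave the question open.

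The paper is organized as follows. Section 2 recalls the methods and describes Polak–Ribière sequences geometrically. The analytic Mexican Hat is constructed in Section 3. The convergence theorems are proved in Section 4, and Section 5 concludes.

## 2 Conjugate Gradient Iterations

Let $\phi:\mathbb R^n\to\mathbb R$ be differentiable. We call $\phi$ *coercive* if $\phi(x)\to\infty$ as $\|x\|\to\infty$. Write $g_k=\nabla\phi(x_k)$ and $s_k=x_{k+1}-x_k$. A conjugate gradient method is an iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1}$$
with $\alpha_k>0$, which stops if $g_k=0$. The Fletcher–Reeves [FR64] and Polak–Ribière [PR69, Pol69] parameters are
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PR}=\frac{\langle g_k,g_k-g_{k-1}\rangle}{\|g_{k-1}\|^2}.$$
A *restart* consists in setting $\beta_k=0$. The *strong Wolfe conditions*, with constants $\sigma_1,\sigma_2\in(0,1)$, are
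$$\phi(x_k)-\phi(x_{k+1})\ge-\sigma_1\langle g_k,s_k\rangle,\tag{2}$$
$$|\langle g_{k+1},s_k\rangle|\le-\sigma_2\langle g_k,s_k\rangle.\tag{3}$$
Condition (2) is the *Armijo condition*. A step is *exact* if $\langle g_{k+1},s_k\rangle=0$, and *monotone* if $\phi$ is nonincreasing along the segment from $x_k$ to $x_{k+1}$.

Convergence proofs for analytic costs rest on the following result.

**Lemma 2.1 (Łojasiewicz gradient inequality)** *Let $\phi$ be real analytic and equal to a constant $\phi^*$ on a compact set $\Omega$. Then there are $c>0$ and $\mu\in(0,1)$ such that $\|\nabla\phi\|\ge c|\phi-\phi^*|^\mu$ on a neighbourhood of $\Omega$.*

*Proof.* For a single point, see [Loj65]. The general case follows by a finite covering, as in [BST14]. □

With exact steps, the polygon traced by the Polak–Ribière method determines the gradients up to a common factor. For linearly independent vectors $s,s'$ and any vector $g$, define
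$$\Gamma(g;s,s')=\frac{\langle g,s'\rangle}{\|N\|^2}\,N,\qquad N=s'-\frac{\langle s',s\rangle}{\|s\|^2}\,s.\tag{4}$$
This is the unique vector in $\operatorname{span}\{s,s'\}$ that is orthogonal to $s$ and has the same inner product with $s'$ as $g$. It is linear in $g$ and does not change when $s$ or $s'$ is rescaled.

**Lemma 2.2** *Let $\{x_k\}$ be a sequence in which consecutive steps are linearly independent. Assume that $g_0$ is a negative multiple of $s_0$ and that, for all $k\ge1$,*
$$g_k=\Gamma(g_{k-1};s_{k-1},s_k),\qquad\langle g_{k-1},s_k\rangle<0,\qquad\langle s_{k-1},s_k\rangle\ge0.\tag{5}$$
*Then $\{x_k\}$ satisfies (1) with exact steps and $\beta_k=\beta_k^{PR}\ge0$. Moreover, $\beta_k=0$ if and only if $\langle s_{k-1},s_k\rangle=0$.*

*Proof.* The steps are exact by (4). Suppose that $d_{k-1}$ is a positive multiple of $s_{k-1}$ and that $\langle g_{k-1},d_{k-1}\rangle=-\|g_{k-1}\|^2$, as is the case for $k=1$. By (4) and (5), there is $\lambda>0$ such that
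$$\lambda s_k=-g_k+\beta d_{k-1},$$
where $\beta$ has the sign of $\langle s_{k-1},s_k\rangle$. The vector $g_k-g_{k-1}$ is orthogonal to $s_k$. Taking the inner product with it gives $0=-\langle g_k,g_k-g_{k-1}\rangle+\beta\|g_{k-1}\|^2$. Hence $\beta=\beta_k^{PR}$, $d_k=\lambda s_k$ and $\langle g_k,d_k\rangle=-\|g_k\|^2$. □

## 3 An Analytic Mexican Hat

### 3.1 Main result

**Theorem 3.1 (main result)** *There is a coercive real analytic function $\phi:\mathbb R^{42}\to[0,\infty)$, whose zero set is a circle $\mathcal C$, with the following property. For every $\sigma_1\in(0,1)$ there are initial points, arbitrarily close to $\mathcal C$, from which the Polak–Ribière method with exact line minimization generates an infinite sequence such that:*

*(i) $x_{k+1}$ is the unique global minimizer of $\phi$ on the line $x_k+\mathbb Rd_k$, and the derivative of $\phi$ in the direction $d_k$ is negative on $[x_k,x_{k+1})$;*

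*(ii) the strong Wolfe conditions hold with $\sigma_1$ and any $\sigma_2$;*

*(iii) $\beta_k^{PR}\ge0$ for all $k\ge1$, with equality exactly when $k$ is a multiple of $3$;*

*(iv) $\phi(x_k)\to0$, $\nabla\phi(x_k)\to0$ and $x_{k+1}-x_k\to0$;*

*(v) the set of limit points of $\{x_k\}$ is the whole circle $\mathcal C$.*

We construct the iterates $x_{3j}$ in Section 3.2, the other iterates and the gradients in Section 3.3, and the cost in Sections 3.4 and 3.5.

### 3.2 A spiral of right-angled hexagons

**The space.** Write $\mathbb R^{42}=\mathbb C^2\oplus\mathbb R^2\oplus\mathbb R^{36}$, and denote the complex coordinates by $(\xi,\zeta)$. Let $h_j\in\mathbb R^2$ be the unit vector at angle $j\pi/3$. Name the vectors of an orthonormal basis of $\mathbb R^{36}$
$$a_j,\ b_j,\ c_j\quad(j\in\mathbb Z/6),\qquad l_i\quad(i\in\mathbb Z/18).$$
Let $R_\chi$ multiply $\xi$ and $\zeta$ by $e^{\mathrm i\chi}$ and fix the other coordinates, and let $J$ be its derivative at $\chi=0$. Put $\omega=e^{\mathrm i\pi/3}$. Let $S$ be the linear isometry given by
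$$(\xi,\zeta)\mapsto(\xi,\omega\zeta),\qquad (h_j,a_j,b_j,c_j)\mapsto(h_{j+1},a_{j+1},b_{j+1},c_{j+1}),\qquad l_i\mapsto l_{i+3}.$$
It has order six and commutes with $R_\chi$. The circle $\mathcal C$ consists of the points with $|\xi|=1$ and all other coordinates zero. It is fixed pointwise by $S$.

**The parameters.** All objects depend on a size $t\in\mathbb R$ and on a small constant $\eta>0$. Set
$$r=r(t)=\frac{\eta t}{\sqrt{1+t^2}},\qquad\theta=r^4,\qquad T(t)=t(1-r^2).$$
For small $\eta$, the map $T$ is an analytic diffeomorphism of $\mathbb R$. We write $T^m$ for its iterates. The algorithm will only meet small positive values of $t$, but a globally analytic cost requires data for all real $t$.

To handle all $t$ at once, put $\alpha=\arctan t$, so that $r=\eta\sin\alpha$ and $r/t=\eta\cos\alpha$. Let $\mathcal A$ be the algebra of functions of $(\alpha,\eta)$ that are analytic near $[-\pi/2,\pi/2]\times\{0\}$. **In Sections 3.2 and 3.3, the symbol $\mathcal O(f)$ stands for $f$ times a scalar or vector with entries in $\mathcal A$.** We use the following facts.

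- Elements of $\mathcal A$ are bounded uniformly in $t$ for small $\eta$. In particular, $1+\mathcal O(\eta)$ is then positive, and its inverse and square root lie in $\mathcal A$.
- The operator $t\,d/dt=\sin\alpha\cos\alpha\,\partial_\alpha$ preserves $\mathcal O(\eta)$ and each $\mathcal O(r^p)$. So the $t$-derivative of $t\,\mathcal O(\eta)$ is $\mathcal O(\eta)$, and that of $t\,\mathcal O(r^p)$ is $\mathcal O(r^p)$.
- If $\lambda=1+\mathcal O(\eta)$, the substitution $t\mapsto\lambda t$ preserves these classes, because
$$\arctan(\lambda t)=\alpha+\arctan\frac{(\lambda-1)\sin\alpha\cos\alpha}{\cos^2\alpha+\lambda\sin^2\alpha},\qquad r(\lambda t)=\frac{\lambda r}{\sqrt{\cos^2\alpha+\lambda^2\sin^2\alpha}}.$$
- Suppose that a system of equations is analytic in its unknowns and in $(\alpha,\eta)$, and that at $\eta=0$ it is independent of $\alpha$ and has a nondegenerate solution. By the implicit function theorem and compactness, this solution extends to one with entries in $\mathcal A$. For example, $T^{-1}(t)=t(1+\mathcal O(\eta))$.

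**The corners.** Define
$$\psi(t)=-\arg\bigl(1+\omega\,r(t)\,r(T(t))\bigr)=-\tfrac{\sqrt3}{2}r^2+\mathcal O(r^4).\tag{6}$$
For a vector function $V$ and a scalar function $F$, write
$$V^+(t)=R_{\psi(t)}S\,V(T(t)),\qquad F^+(t)=F(T(t)).$$
The corner of size $t$ is
$$Z(t)=(1,r)+t\,h_0+\tfrac t2\,b_0+Y(t)\,l_0+\sum_{m=0}^5T^m(t)\,a_m,\tag{7}$$
where $(1,r)\in\mathbb C^2$ and $Y$ is still to be chosen. The next corner is $Z^+$, and the edge between them is $E=Z^+-Z$. The $a$-part of $E$ is $(T^6(t)-t)a_0$, and its complex part is $\mathcal O(r)=t\,\mathcal O(\eta)$. Thus
$$E=t\bigl(h_1-h_0+\tfrac12(b_1-b_0)+\mathcal O(\eta)\bigr)+Y^+l_3-Y\,l_0,$$
where the first term is independent of $Y$ and has no $l$-component. Since $\langle h_1-h_0,h_2-h_1\rangle=\frac12$,
$$\langle E,E^+\rangle=t^2\bigl(\tfrac14+\mathcal O(\eta)\bigr)-(Y^+)^2.$$
Taking a square root and composing with $T^{-1}$, we choose $Y=t(\frac12+\mathcal O(\eta))$ so that $\langle E,E^+\rangle=0$.

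We can now write $E=\ell e$, where $\ell=t(\sqrt2+\mathcal O(\eta))$ and $e$ is a unit vector with entries in $\mathcal A$. Let $v=dZ/dt$. Then
$$\sqrt2\,e=h_1-h_0+\tfrac12(b_1-b_0+l_3-l_0)+\mathcal O(\eta),\qquad v=h_0+\tfrac12(b_0+l_0)+\sum_ma_m+\mathcal O(\eta).$$
Abbreviate $a=a_2$, $b=b_2$, $c=c_2$. These formulas give
$$\langle e,v\rangle=-\tfrac1{\sqrt2}+\mathcal O(\eta),\qquad\langle a,v\rangle=1+\mathcal O(\eta),\qquad\langle b,e^+\rangle=\tfrac1{2\sqrt2}+\mathcal O(\eta).\tag{8}$$
The following relations are exact. They come from the choice of $Y$ and from the list of coordinates that occur in (7):
$$\begin{aligned}&e\perp e^+,\ a,\ b,\ c,\ l_1,\ l_2,\ Sa,\ Sb,\ Sc,\ Sl_1;\\ &e^+\perp a,\ c,\ l_1,\ l_2;\qquad v\perp b,\ c,\ l_1,\ l_2.\end{aligned}\tag{9}$$
Finally, by (6), the Hermitian product of the complex parts of $Z$ and $Z^+$ is real. Equivalently,
$$\langle JZ,Z^+\rangle=0.\tag{10}$$

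### 3.3 Three steps along each edge

We replace the edge from $Z$ to $Z^+$ by two short steps and one long step, all nearly parallel to $e$. Let $A,B,C$ be positive parameters, and set
$$p=a+b+c,\qquad q=(1-\theta C)\,a-B\,b+\bigl(2+B+\theta(C-A)\bigr)c,$$
$$D_0=e+\theta p+\theta^2l_1,\qquad D_1=e+\theta q+B\theta^2(l_2-l_1).$$
The vertices are
$$P_0=Z,\qquad P_1=P_0+\ell\theta^2D_0,\qquad P_2=P_1+\frac{\ell\theta^2}{B}D_1,\qquad P_3=Z^+.\tag{11}$$
The $b$- and $l_1$-components of the two short steps cancel. Hence
$$P_3-P_2=\ell\,(1-\theta^2-\theta^2/B)\,D_2,\qquad D_2=e+\mathcal O(\theta^3),\qquad D_2-e\in\operatorname{span}\{a,c,l_2\}.$$
The step after $P_3$ has direction $D_0^+$, which does not depend on $A,B,C$. By (9),
$$\langle D_2,D_0^+\rangle=0.\tag{12}$$

In view of Lemma 2.2, we define normalized gradients, for $t\ne0$, by
$$\gamma_0=\frac{D_0}{\langle D_0,v\rangle},\quad\gamma_1=\Gamma(\gamma_0;D_0,D_1),\quad\gamma_2=\Gamma(\gamma_1;D_1,D_2),\quad\gamma_3=\Gamma(\gamma_2;D_2,D_0^+).$$
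The gradients along a curve $P_m(t)$ determine the cost along it by integration. The parameters $A,B,C$ serve to make the resulting values decrease from one vertex to the next, and to make the pattern repeat. Fix $M=140$.

**Lemma 3.2** *There are $A,B,C\in\mathcal A$, positive for small $\eta$, such that*
$$\langle\gamma_1,v\rangle=1-r^2,\qquad\langle\gamma_2,v\rangle=1-2r^2,\qquad\gamma_3=(1-r^2)^{2M-1}\gamma_0^+.\tag{13}$$
*Moreover, $\gamma_0$, $\theta\gamma_1$ and $\gamma_2$ have entries in $\mathcal A$, and*
$$\langle\gamma_0,D_1\rangle=-\sqrt2+\mathcal O(\eta),\quad\langle\gamma_1,D_2\rangle=-\theta\,(53+\mathcal O(\eta)),\quad\langle\gamma_2,D_0^+\rangle=-\sqrt2+\mathcal O(\eta).\tag{14}$$

*Proof.* We first treat $A,B,C$ as independent variables, on which the $\mathcal O$-terms depend analytically. By (8), $\gamma_0=-(\sqrt2+\mathcal O(\eta))D_0$, which gives the first formula in (14). Let
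$$z=(D_1-D_0)/\theta=q-p+\theta\bigl(Bl_2-(B+1)l_1\bigr).$$
We have $\langle q-p,p\rangle=-\theta A$. Together with (8) and (9), this yields
$$\langle z,e\rangle=0,\qquad\langle z,D_0\rangle=-\theta^2A+\mathcal O(\theta^3),$$
$$\langle z,v\rangle=-\theta\,(C+\mathcal O(\eta)),\qquad\|z\|^2=2(B+1)^2+\mathcal O(\theta).$$
The component of $D_1$ orthogonal to $D_0$ is therefore $\theta\bigl(z+\theta^2(A+\mathcal O(\theta))D_0\bigr)$. With $\kappa=\sqrt2(B+1)^2$, formula (4) gives
$$\gamma_1=-\frac{1+\mathcal O(\eta)}{\kappa\theta}\Bigl(z+\theta^2(A+\mathcal O(\theta))D_0\Bigr).$$
Since $\langle z,D_2\rangle=\mathcal O(\theta^3)$, it follows that
$$\langle\gamma_1,v\rangle=\frac C\kappa+\mathcal O(\eta),\qquad\langle\gamma_1,D_2\rangle=-\theta\Bigl(\frac A\kappa+\mathcal O(\eta)\Bigr).$$

The component of $D_2$ orthogonal to $D_1$ is $-\theta q+\mathcal O(\theta^2)$. Hence
$$\gamma_2=\Lambda\bigl(a-Bb+(2+B)c\bigr)+\mathcal O(\eta),\qquad\Lambda=\frac{A}{\kappa\,(1+B^2+(2+B)^2)}.$$
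By (8) and (9),
$$\langle\gamma_2,v\rangle=\Lambda+\mathcal O(\eta),\qquad\langle\gamma_2,D_0^+\rangle=-\frac{\Lambda B}{2\sqrt2}+\mathcal O(\eta).$$
By (12), $\gamma_3$ is the orthogonal projection of $\gamma_2$ onto the line spanned by $D_0^+$. It is thus a scalar multiple of $\gamma_0^+$, and the scalar is $\Lambda B/4+\mathcal O(\eta)$.

Consequently (13) is a system of three scalar equations, analytic in $(A,B,C,\alpha,\eta)$. At $\eta=0$ it reads
$$C/\kappa=1,\qquad\Lambda=1,\qquad\Lambda B/4=1.$$
The three left-hand sides define a diffeomorphism of the positive octant. The solution $B=4$, $C=25\sqrt2$, $A=53\cdot25\sqrt2$ is therefore nondegenerate, and it extends to a solution in $\mathcal A$. Substitution gives (14). □

From now on, $A,B,C$ are as in Lemma 3.2. For $m=0,1,2$, prescribe the gradients and the values
$$G_m(t)=2M\,t^{2M-1}\gamma_m(t),\qquad F_m(t)=\int_0^t\langle G_m(s),P_m'(s)\rangle\,ds.\tag{15}$$
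Extend these data to all $i\in\mathbb Z$ by $P_{i+3}=P_i^+$, $G_{i+3}=G_i^+$ and $F_{i+3}=F_i^+$. This is possible in both directions because $T$ is invertible.

By (11), $P_m-Z=t\,\mathcal O(\theta^2)$, so that $P_m'=v+\mathcal O(\theta^2)$. Lemma 3.2 then gives
$$\langle\gamma_m,P_m'\rangle=1-mr^2+\mathcal O(r^4),\qquad m=0,1,2.\tag{16}$$

We now fix $\eta$ small enough that the following hold for all real $t$: the objects above are defined; the right-hand side of (16) is at least $\frac12$; the scalars above that are nonzero constants at $\eta=0$ keep their signs; and the $\xi$-coordinates of $P_0,P_1,P_2$ are nonzero. We also require that their $a_j$-coordinates, which are $t(1+\mathcal O(\eta))$, vanish only at $t=0$. All of $P_i,G_i,F_i$ are then analytic functions of $t\in\mathbb R$.

Write $f\asymp g$ if $f/g$ lies between two positive constants for small $t>0$.

**Lemma 3.3** *The data have the following properties.*

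*(a) For $t>0$, the points $P_k(t)$ and vectors $G_k(t)$, $k\ge0$, satisfy the conditions imposed on $x_k$ and $g_k$ in Lemma 2.2.*

*(b) For all $i$ and $t$, the vector $G_i$ is orthogonal to $P_i-P_{i-1}$ and to $JP_i$.*

*(c) For $m=0,1,2$, the function $F_m/t^{2M}$ is analytic and at least $\frac12$ on $\mathbb R$, and*
$$F_m-F_{m+1}\asymp t^{2M+2},\qquad-\langle G_m,P_{m+1}-P_m\rangle\asymp\begin{cases}t^{2M+8},&m=0,1,\\ t^{2M+4},&m=2.\end{cases}\tag{17}$$

*Proof.* (a) The last equation in (13) says that $G_3=2Mt^{2M-1}\gamma_3$. So the recursion in (5) holds for $k=1,2,3$. The inequalities in (5) follow from (12), (14) and $D_m=e+\mathcal O(\theta)$. Consecutive directions are independent by the computations in Lemma 3.2, and $G_0$ is a negative multiple of $D_0$. Applying the operation $^+$ repeatedly gives (5) for all $k$.

(b) The recursion holds for every $t\neq0$, which gives the first relation. The complex parts of $P_0,\dots,P_3$ lie on the real line through those of $Z$ and $Z^+$. By (10) and the skew-symmetry of $J$, we get $\langle JP_i,P_{i\pm1}-P_i\rangle=0$ for all $i$. Since $G_i$ lies in the span of these two steps, it is orthogonal to $JP_i$. The case $t=0$ follows by continuity.

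(c) The first claim follows from (15) and (16). As $t\to0$, with remainders of order $t^4$,
$$\frac{F_m}{t^{2M}}=1-\frac{mM}{M+1}\eta^2t^2+\cdots\quad(m=0,1,2),\qquad\frac{F_3}{t^{2M}}=1-2M\eta^2t^2+\cdots.$$
This gives the first estimate in (17). The second follows from (11) and (14), because $\ell\asymp t$, $\theta\asymp t^4$, and $\langle\gamma_m,D_m\rangle=\langle\gamma_{m-1},D_m\rangle$ for $m=1,2$. □

### 3.4 Analytic interpolation

To obtain a nonnegative cost, we interpolate the square roots of the values. Define the analytic functions
$$H_i=t^M\sqrt{F_i/t^{2M}},\qquad\Delta_i=H_i-H_{i+1},\qquad\delta_i=-\frac{\langle G_i,P_{i+1}-P_i\rangle}{2H_i}.$$
Parametrize the search lines by $L_i(t,\tau)=(1-\tau)P_i(t)+\tau P_{i+1}(t)$, $\tau\in\mathbb R$. On $L_i$ we prescribe the quartic
$$\Pi_i(t,\tau)=H_{i+1}+(1-\tau)^2\bigl(\Delta_i(1+\tau)^2-\delta_i\tau\bigr).\tag{18}$$
It has value $H_i$ and slope $-\delta_i$ at $\tau=0$, and value $H_{i+1}$ and slope $0$ at $\tau=1$.

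**Proposition 3.4** *There is a real analytic function $u$ on $\mathbb R^{42}$, invariant under $S$ and all $R_\chi$, such that for all $i$, all $t\ne0$ and all $\tau$,*
$$u(L_i(t,\tau))=\Pi_i(t,\tau),\qquad\nabla u(P_i(t))=\frac{G_i(t)}{2H_i(t)}.$$

*Proof.* By invariance it is enough to obtain these identities for $i=0,1,2$. Since $S^6$ is the identity, each search line is the image under some $R_\chi$ of a line $L_i(t,\cdot)$ with $-3\le i\le14$.

*Step 1: reading $t$ and $\tau$ from the coordinates.* Between $P_{3j}$ and $P_{3j+3}$, the only $a$-coordinates that change are $a_j$ and $a_{j+2}$. Thus the $a_4$-coordinate is the same at $P_{-3},\dots,P_6$. By (7), the analytic function
$$\mathsf t(x)=T^{-4}(\langle x,a_4\rangle)$$
equals $t$ on $L_i(t,\cdot)$ for $-3\le i\le5$. In the formulas that follow, functions of $t$ are evaluated at $\mathsf t(x)$.

Count the indices of vertices modulo 18. If $3\nmid i$, the $l_i$-coordinate is nonzero only at the vertex $P_i$; for $i=1,2$ it equals $\ell\theta^4$ there. If $3\mid i$, it is nonzero only at $P_{i-2},\dots,P_{i+2}$; for $i=0$ it equals $Y$ at $P_0$. Define
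$$\nu_i(x)=\frac{\langle x,l_i\rangle}{\langle P_i,l_i\rangle}\qquad(i=-2,-1,1,2,4,5),$$
$$\nu_i(x)=\frac{\langle x,l_i\rangle-\sum_{0<|i'-i|\le2}\langle P_{i'},l_i\rangle\,\nu_{i'}(x)}{\langle P_i,l_i\rangle}\qquad(i=0,3).$$
These functions are $R_\chi$-invariant. They are linear in the $l$-coordinates, with coefficients that are analytic in $\mathsf t$ except for a pole of order at most $17$ at $\mathsf t=0$. Indeed, $\ell\theta^4$ and $Y$ vanish only at $0$, to orders $17$ and $1$, and each $\langle P_{i'},l_i\rangle$ vanishes at $0$.

By construction,
$$\nu_i=1-\tau\ \text{ on }L_i,\qquad\nu_i=\tau\ \text{ on }L_{i-1},\qquad\nu_i=0\ \text{ on the other lines among }L_{-3},\dots,L_{14}.\tag{19}$$
On $L_6,\dots,L_{14}$ this holds whatever the value of $\mathsf t$, because all the $l$-coordinates involved vanish. For $t\ne0$, the function $\mathsf t$ is nonzero at every vertex, and so it vanishes at no more than one point of each line. The identities below extend to such points by continuity.

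*Step 2: the values on the lines.* Write $\Pi_m=(1-\tau)H_m+\tau H_{m+1}+\tau(1-\tau)Q_m(t,\tau)$, where $Q_m$ is quadratic in $\tau$. Set
$$U=\sum_{m=0}^2\Bigl(H_m\nu_m+\nu_m\nu_{m+1}Q_m(\mathsf t,\nu_{m+1})\Bigr),\qquad u_0=\sum_{j=0}^5U\circ S^{-j}.$$
The function $U$ has degree at most four in the $\nu_i$, and its coefficients vanish to order at least $M$ at $\mathsf t=0$. It is therefore a polynomial in the $l$-coordinates whose coefficients are analytic in $\mathsf t$ and vanish to order at least $M-68$. In particular, $u_0$ is analytic and invariant.

By (19), $u_0=\Pi_m$ on $L_m$ for $m=0,1,2$. On $L_2$, the term $\tau H_3$ is supplied by $U\circ S^{-1}$. By invariance, $u_0=\Pi_i$ on $L_i$ for all $i$.

*Step 3: the gradients at the vertices.* For $m=0,1,2$, consider the residual
$$\rho_m(t)=\frac{G_m(t)}{2H_m(t)}-\nabla u_0(P_m(t)).$$
It is analytic and vanishes to order at least $M-69$ at $t=0$. It is orthogonal to

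- $P_m'$, because $u_0(P_m)=H_m$ and $\langle G_m,P_m'\rangle=F_m'=2H_mH_m'$;
- $JP_m$, by the invariance of $u_0$ and Lemma 3.3(b);
- $P_{m\pm1}-P_m$, by the slopes of (18) and Lemma 3.3(b).

Let $I:\mathbb R^{42}\to\mathbb R^{41}$ be the $R_\chi$-invariant polynomial map that replaces $(\xi,\zeta)$ by $(|\xi|^2,\bar\xi\zeta)$ and keeps the other coordinates. Where $\xi\ne0$, its differential is onto and has kernel $\mathbb RJx$. Hence there is a unique $w_m(t)\in\mathbb R^{41}$ with $\rho_m=DI(P_m)^Tw_m$. It is analytic and also vanishes to order at least $M-69$.

On each of the two search lines through $P_m$, the function $\langle w_m,I(x)-I(P_m)\rangle$ is a polynomial of degree at most two in $\tau$, with a double zero at $P_m$. It therefore equals $k_m(t)\tau^2$ on $L_m$ and $\tilde k_m(t)(1-\tau)^2$ on $L_{m-1}$. The functions $k_m,\tilde k_m$ are analytic and vanish to order at least $M-69$. Put
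$$V_m=\nu_m^2\Bigl(\langle w_m,I(x)-I(P_m)\rangle-k_m\nu_{m+1}^2-\tilde k_m\nu_{m-1}^2\Bigr).$$
Since $M-69\ge68$, the function $V_m$ is analytic on $\mathbb R^{42}$. By (19) it vanishes on every search line. Its gradient vanishes at the other seventeen vertices, where $\nu_m=0$. At $P_m(t)$ we have $\nu_m=1$ and $\nu_{m\pm1}=0$, so that
$$\nabla V_m=DI(P_m)^Tw_m-\langle w_m,DI(P_m)P_m'\rangle\nabla\mathsf t=\rho_m-\langle\rho_m,P_m'\rangle\nabla\mathsf t=\rho_m.$$
Thus $u=u_0+\sum_{j=0}^5\sum_{m=0}^2V_m\circ S^{-j}$ has the required properties. □

### 3.5 Proof of the main result

*The cost function.* Let $\mathcal V$ be the set of all points $R_\chi S^jP_m(t)$, with $m=0,1,2$ and $t\in\mathbb R$. It is the zero set of the nonnegative analytic function
$$W(x)=\prod_{j=0}^5\prod_{m=0}^2\bigl\|I(S^{-j}x)-I\bigl(P_m(\mathsf t(S^{-j}x))\bigr)\bigr\|^2,$$
because the fibre of $I$ through a point with $\xi\neq0$ is its orbit under the $R_\chi$.

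At a point $x\in\mathcal V$ with parameter $t$, we have $u(x)^2\ge t^{2M}/2$, whereas $\|x\|$ grows at most linearly in $|t|$. Hence, for $\varrho$ large, the closed set
$$\mathcal K=\{x:\ \|x\|\ge\varrho,\ u(x)^2\le\|x\|\}$$
does not meet $\mathcal V$. Every locally bounded function on $[0,\infty)$ is dominated by an entire function with positive Taylor coefficients. We can therefore choose such an entire function $\Psi$ with $\Psi(\|x\|^2)W(x)^{M+6}\ge\|x\|$ on $\mathcal K$. Define
$$\phi(x)=u(x)^2+\Psi(\|x\|^2)\,W(x)^{M+6}.\tag{20}$$
This function is analytic and nonnegative, and $\phi(x)\ge\|x\|$ for $\|x\|\ge\varrho$. It vanishes exactly at the points of $\mathcal V$ with $t=0$, that is, on $\mathcal C$. By Proposition 3.4,
$$\phi(P_i)=F_i,\qquad\nabla\phi(P_i)=G_i.$$

*The iterates.* Take a small $t_0>0$ and set $x_k=P_k(t_0)$. By Lemmas 2.2 and 3.3(a), this is a Polak–Ribière sequence with exact steps, and (iii) holds. With $t_j=T^j(t_0)$,
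$$x_{3j+m}=R_{\chi_j}S^jP_m(t_j),\qquad\chi_j=\psi(t_0)+\dots+\psi(t_{j-1}).\tag{21}$$
The sequence $t_j$ decreases to $0$, the only fixed point of $T$.

*The line searches.* Consider the line from $x_{3j+m}$ to the next iterate, and write $t=t_j$. On this line $u=\Pi_m(t,\tau)$. If $t_0$ is small, (17) gives $0<\delta_m\le\Delta_m$. Then $\Delta_m(1+\tau)^2-\delta_m\tau>0$ for all real $\tau$. So $\Pi_m>H_{m+1}>0$ for $\tau\ne1$. The second term of (20) is nonnegative and vanishes at $\tau=1$. Hence $\tau=1$ is the unique global minimizer of $\phi$ on the line.

For $0\le\tau<1$,
$$\partial_\tau\Pi_m=-(1-\tau)\Bigl(\delta_m+\tau\bigl(4\Delta_m(1+\tau)-3\delta_m\bigr)\Bigr)\le-\delta_m(1-\tau).$$
By (17), the $\tau$-derivative of $u^2$ is at most $-K_1t^{2M+8}(1-\tau)$. Here and below, the constants $K_i>0$ are independent of $j$ and of small $t_0$.

The segment lies in a fixed ball, and its length is at most a constant times $t$. The function $W$ is nonnegative and vanishes at the end of the segment. Thus $W\le K_2t^2(1-\tau)^2$ on it. The $\tau$-derivative of the second term of (20) is consequently bounded in absolute value by
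$$K_3W^{M+5}\le K_4\,t^{2M+10}(1-\tau).$$
For small $t_0$, the derivative of $\phi$ is therefore negative on $[0,1)$. This proves (i).

By (17), the ratio of the actual decrease to $-\langle g_k,s_k\rangle$ tends to infinity as $t\to0$. So (2) holds at every step if $t_0$ is small. Condition (3) holds because the steps are exact. This proves (ii). Statement (iv) follows from (21) and $t_j\to0$.

*The limit points.* Since $t_j=t_0\prod_{i<j}(1-r(t_i)^2)$ tends to zero, $\sum_jr(t_j)^2=\infty$. By (6), $\chi_j\to-\infty$ and $\chi_{j+1}-\chi_j\to0$. Thus every point of the unit circle is a limit point of $e^{\mathrm i\chi_j}$. In (21), $S^jP_m(t_j)$ tends to the point of $\mathcal C$ with $\xi=1$. This proves (v), and the proof of Theorem 3.1 is complete. □

### 3.6 Discussion

#### 3.6.1 Other methods that generate the same sequence

**Corollary 3.5** *With exact line minimization, the sequence of Theorem 3.1 is also generated by the Hestenes–Stiefel formula, by the PR+ and HS+ formulas of [GN92], by the Dai–Liao [DL01], Hager–Zhang [HZ05] and Dai–Kou [DK13] formulas, and by the memoryless BFGS method [Sha78]. This remains true if these methods are restarted at any multiples of $3$, in particular every $n=42$ steps.*

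*Proof.* Let $y=g_k-g_{k-1}$. With exact steps, $\langle d_{k-1},y\rangle=\|g_{k-1}\|^2$. So the Hestenes–Stiefel parameter $\langle g_k,y\rangle/\langle d_{k-1},y\rangle$ equals $\beta_k^{PR}$. The parameters of [DL01, HZ05, DK13] differ from it by multiples of $\langle g_k,d_{k-1}\rangle=0$. The lower truncations in these papers and in [GN92] are at nonpositive levels when steps are exact, so they have no effect by (iii).

The BFGS update of a positive multiple of the identity, applied to $-g_k$, gives a positive multiple of $-g_k+\langle g_k,y\rangle s_{k-1}/\langle s_{k-1},y\rangle=d_k$. Restarts at multiples of $3$ change nothing, again by (iii). □

#### 3.6.2 Which descent condition fails

On two steps out of three, the cosine of the angle between $d_k$ and $-g_k$ is of order $\theta$. The angle condition of [AMA05] is thus violated, as it must be. Since $t_j$ is of order $j^{-1/2}$, this cosine is of order $k^{-2}$.

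The cost decays like $k^{-140}$, and the gradient norms are summable. Nevertheless the long steps have length of order $k^{-1/2}$, so that even $\sum\|s_k\|^2$ diverges. At the start of a long step, the ratio
$$\beta_k^{PR}/\beta_k^{FR}=1-\langle g_k,g_{k-1}\rangle/\|g_k\|^2$$
is of order $1/\theta$. Corollary 4.2 below shows that this ratio has to be unbounded.

#### 3.6.3 Scope of the example

The initial points we obtain are special, and we do not claim that nonconvergence persists on an open set of them. Theorem 3.1 shows that the Wolfe conditions do not ensure single limit-point convergence. It does not describe what a particular inexact line-search routine would do on (20). We have not tried to minimize the dimension.

## 4 Convergence of Conjugate Gradient Schemes

We now give two sets of conditions under which single limit-point convergence does hold. The first restricts the method, and the second restricts the cost.

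### 4.1 Restarted methods

The descent condition of [AMA05] can be relaxed by replacing the current gradient norm with the smallest recent one. The proof is a small modification of theirs.

**Proposition 4.1** *Let $\phi$ be analytic, and let $\{x_k\}$ be bounded with $g_k\ne0$ for all $k$. Assume that there are $\sigma>0$ and $N\ge1$ such that, for all large $k$,*
$$\phi(x_k)-\phi(x_{k+1})\ge\sigma\,\|s_k\|\min_{k-N<i\le k}\|g_i\|.\tag{22}$$
*Then $\sum\|s_k\|<\infty$, and $\{x_k\}$ converges.*

*Proof.* The values $\phi(x_k)$ are eventually nonincreasing. We may assume that their limit is $0$, so that $\phi=0$ on the compact set of limit points. If $\phi(x_k)=0$ for some large $k$, all later steps vanish by (22). Otherwise, Lemma 2.1 gives
$$\|g_i\|\ge c\,\phi(x_i)^\mu\ge c\,\phi(x_k)^\mu$$
for large $k$ and $k-N<i\le k$. By (22) and the concavity of $y\mapsto y^{1-\mu}$,
$$\|s_k\|\le\frac{\phi(x_k)-\phi(x_{k+1})}{\sigma c\,\phi(x_k)^\mu}\le\frac{\phi(x_k)^{1-\mu}-\phi(x_{k+1})^{1-\mu}}{\sigma c(1-\mu)}.$$
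The right-hand side telescopes. □

**Corollary 4.2** *Let $\phi$ be analytic, and let (1) generate a bounded infinite sequence. Assume that the method is restarted at least once in every $N$ steps, that the Armijo condition holds, and that for some constants $K\ge1$ and $\sigma_3>0$,*
$$|\beta_k|\le K\beta_k^{FR},\qquad\langle g_k,d_k\rangle\le-\sigma_3\|g_k\|^2.\tag{23}$$
*Then $\{x_k\}$ converges to a single point. If (3) also holds, this point is stationary.*

*Proof.* By (1) and (23),
$$\frac{\|d_k\|}{\|g_k\|^2}\le\frac1{\|g_k\|}+K\frac{\|d_{k-1}\|}{\|g_{k-1}\|^2},$$
and the last term is absent at a restart. Hence $\|d_k\|/\|g_k\|^2\le NK^N/\min_{k-N<i\le k}\|g_i\|$. With (2) and (23), this gives (22) for $\sigma=\sigma_1\sigma_3/(NK^N)$.

At a restart, (3) implies $\|g_{k+1}-g_k\|\ge(1-\sigma_2)\|g_k\|$. Since $\{g_k\}$ converges, its limit is zero. □

The second inequality in (23) is the sufficient descent condition. It is automatic for exact steps. It also holds if $K=1$ and $\sigma_2<\frac12$ in (3); see [AlB85, GN92].

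The first inequality holds for the clipped parameter $\max\{0,\min\{\beta_k^{PR},K\beta_k^{FR}\}\}$ with any finite $K$. By Theorem 3.1, the conclusion of the corollary fails for $K=\infty$. The first inequality also holds for $\beta_k^{PR}$ itself, with $K=1.2$, if one restarts whenever Powell's test [Pow77] $|\langle g_k,g_{k-1}\rangle|\ge0.2\|g_k\|^2$ is met.

### 4.2 Nondegenerate sets of minimizers

The set of global minimizers of $\phi$ is called *Morse–Bott* if it is locally a submanifold and the Hessian of $\phi$ is positive definite on its normal spaces. See [RB23] for equivalent conditions and for the behaviour of second-order methods in this setting. The minimizers need not be isolated, and $\phi$ need not be convex near them.

**Theorem 4.3** *Let $\phi$ be analytic and coercive, with a Morse–Bott set of global minimizers. Then there is $\epsilon_0>0$ with the following property. Consider (1) with exact monotone steps and $|\beta_k|\le|\beta_k^{PR}|$. If $\phi(x_k)<\min\phi+\epsilon_0$ for some $k$, then the iteration stops at a global minimizer or converges R-linearly to one.*

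*Proof.* Assume that $\min\phi=0$. The letter $K$ denotes constants that depend only on $\phi$. By the Morse–Bott lemma [BH04], the set of minimizers is covered by finitely many open balls on each of which $\phi=\|\Phi\|^2$ for a smooth submersion $\Phi$. Hence, where $\phi$ is small,
$$\phi/K\le\|\nabla\phi\|^2\le K\phi.\tag{24}$$

We first prove two facts about segments $[x,x+s]$ on which $\phi$ is nonincreasing. As $\phi(x)\to0$, their lengths tend to zero. Otherwise $\phi$ would vanish on a segment, and hence on a whole line, contrary to coercivity.

Since $\phi$ is nonconstant on every line, compactness gives an integer $m$ with the following property: the largest absolute value of the first $m$ derivatives of $\phi$ in a unit direction is bounded away from zero on $\{\phi\le1\}$. Taylor's formula and the equivalence of norms on polynomials of degree at most $m$ give $\phi(x)\ge\|s\|^m/K-K\|s\|^{m+1}$. So, if $\phi(x)$ is small,
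$$\|s\|^m\le K\phi(x).\tag{25}$$

The second fact is that, for sufficiently small $\epsilon$ and $\epsilon_0$,
$$(1-\epsilon)\phi(x)<\phi(x+s)\le\phi(x)<\epsilon_0\quad\Longrightarrow\quad\|\nabla\phi(x+s)-\nabla\phi(x)\|\le\tfrac12\|\nabla\phi(x)\|.\tag{26}$$
To see this, take any sequence of such segments with $\phi(x)\to0$ and $\phi(x+s)/\phi(x)\to1$. After passing to a subsequence, they lie in a compact subset of one of the balls. The norms of the maps $\tau\mapsto\Phi(x+\tau s)/\|\Phi(x)\|$ tend to $1$ uniformly on $[0,1]$. These maps differ from their Taylor polynomials of degree $m$ by at most a constant times $\|s\|^{m+1}/\sqrt{\phi(x)}$, which tends to zero by (25).

A subsequence therefore converges uniformly to a polynomial curve of constant Euclidean norm, and such a curve is constant. Along this subsequence, $\Phi(x+s)-\Phi(x)=o(\|\Phi(x)\|)$. Since $\nabla\phi=2D\Phi^T\Phi$, we obtain $\nabla\phi(x+s)-\nabla\phi(x)=o(\|\nabla\phi(x)\|)$. This proves (26).

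Now let $w_k=\|d_k\|/\|g_k\|\ge1$. Exactness and the bound on $\beta_{k+1}$ give
$$w_{k+1}^2\le1+\frac{\|g_{k+1}-g_k\|^2}{\|g_k\|^2}\,w_k^2.\tag{27}$$
The slope of $\phi$ at $x_k$ in the unit search direction is $-\|g_k\|/w_k$. If $L$ is a Lipschitz constant of $\nabla\phi$ on the convex hull of $\{\phi\le1\}$, an exact monotone step decreases $\phi$ by at least $\|g_k\|^2/(2Lw_k^2)$. By (24), we may take $\epsilon$ so small that $w_k\le2$ implies $\phi(x_{k+1})\le(1-\epsilon)\phi(x_k)$.

Once $\phi(x_k)<\epsilon_0$, there are two cases.

Case (i): $\phi(x_{k+1})\le(1-\epsilon)\phi(x_k)$. Then $w_{k+1}\le Kw_k$ by (24) and (27).

Case (ii): $\phi(x_{k+1})>(1-\epsilon)\phi(x_k)$. Then $w_k>2$, and (26) and (27) give $w_{k+1}^2\le w_k^2/2$.

Choose $\gamma>0$ with $(1-\epsilon)K^\gamma<1$. In both cases, $\phi(x_k)w_k^\gamma$ is multiplied by at most a fixed factor smaller than one. Hence $\phi(x_k)$ tends to zero geometrically, and so does $\|s_k\|$ by (25). □

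In particular, the circle of minimizers in Theorem 3.1 is necessarily degenerate.

## 5 Conclusion

For the Polak–Ribière family, including its globally convergent members, analyticity of the cost does not turn weak convergence into single limit-point convergence. The failure can occur with compact sublevel sets, exact monotone line searches, the strong Wolfe conditions and periodic restarts all in force.

Convergence of bounded iterates is recovered, under the Armijo and sufficient descent conditions, if periodic restarts are combined with a bound by a multiple of the Fletcher–Reeves parameter. With exact monotone steps, it is also recovered near a Morse–Bott set of minimizers of a coercive analytic cost. We do not know whether the Fletcher–Reeves method without restarts has an analytic Mexican Hat, nor whether the behaviour in Theorem 3.1 can occur for an open set of initial points.
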